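# The Worst-Case Null Tail of the Cross-Validated Risk Difference for Least-Squares Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim (1996) proposed choosing between two nested regression trees by dividing the difference of their test-set risks by its own standard error and referring the ratio to the normal curve. We ask whether this calibration survives $V$-fold cross-validation. Suppose that the smaller tree is correct and has a bounded number of leaves, and that the errors are i.i.d. and sub-Gaussian. Let the larger tree be the least-squares choice from an arbitrary family of trees whose leaves are more than logarithmically large. This covers one CART split, but not greedy growth through several splits. For fixed $V$, we show that the largest possible limiting probability of exceeding a threshold $c\ge1$ is of exact order $c^{1-V}\exp(-2c^2/V)$. No stability condition is needed. Hence normal thresholds are safe at all sufficiently small levels if and only if $V\le4$. We also give explicit safe thresholds for every $V$, and show that at a fixed level they must grow like $\sqrt V$.

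**Key Words:** CART; Cross-validation; Prediction risk; Number of folds; Worst-case size.

## 1. INTRODUCTION

The CART method of Breiman, Friedman, Olshen, and Stone (1984) estimates prediction risks either from a test set or by cross-validation. It prefers a smaller tree unless a larger one wins by a standard error. Kim (1996) argued that the relevant standard error is that of the difference of the two risks. He studied the resulting ratio, $\sqrt{N_1}IR_{dif}$, for one split evaluated on a test set of size $N_1$, and recommended thresholds from the standard normal curve. He confined this recommendation to the test set method.

The same ratio can be computed from cross-validated losses, but the folds are then dependent. Bengio and Grandvalet (2004) showed that the variance of a cross-validated risk has no universally unbiased estimator. Normal approximations hold under stability conditions (Austern and Zhou (2020); Bayle, Bayle, Janson, and Mackey (2020)). Bayle, Janson, and Mackey (2026) showed that these conditions can fail for the comparison of two stable rules with nearly equal predictions. A useless split is a difficult case for that theory: the two predictions nearly coincide, and the chosen split can change from fold to fold.

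Without stability, the standard guarantee is the convexity bound of Blum, Kalai, and Langford (1999), by which $V$ folds are at least as accurate as one. This allows the naive variance to be too small by a factor $V$. Nachum, Urbanke, and Weinberger (2025) exhibit rules that attain this order. The preprint (1) gives sharp bounds on the error of cross-validation relative to its naive standard error. It also shows that choosing among options with no real gain already produces an error of the worst order, and our extremal design is of the same kind.

These bounds concern the deviation of an estimated risk from its target. Kim's ratio is not centered, and it includes the cost of fitting the useless split. We show that under least-squares selection this cost offsets part of the dependence, and we determine how much. In the null tail, the worst-case variance factor is $V/4$. Our upper and lower bounds agree up to a constant, including the power of $c$ needed to settle the boundary case $V=4$. We know of no earlier result that determines this tail.

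Section 2 sets out the notation, Section 3 states and discusses the results, and Section 4 concludes. Appendix 1 proves the upper bounds and Appendix 2 the lower bounds.

## 2. NOTATION

Fix $V\ge2$, and let the sample size $N$ run through the multiples of $V$. We regard the regressors as fixed and identify a tree with its partition of the cases $1,\dots,N$ into leaves. Let $\tau_0$ be the smaller tree. Let $\mathcal T$ be a nonempty family of strict refinements of $\tau_0$ that does not depend on the responses or the folds. Write $L$ for the number of distinct leaves occurring in $\mathcal T$, and $\ell$ for the size of the smallest one.

A *design* is a sequence of such problems, indexed by $N$, with the following two properties.

**(C1)** $Y_i=f_i+\epsilon_i$, where $f$ is constant on each leaf of $\tau_0$, and $\tau_0$ has a bounded number of leaves. The errors are i.i.d. from a fixed sub-Gaussian law with mean zero and positive variance.

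**(C2)** $\ell/\log(N+L)\to\infty$.

For example, let $\tau_0$ be the root, and let $\mathcal T$ contain every split on one of $q$ ordered regressors that leaves at least $\ell$ of the $N$ cases on each side. Then $L\le2qN$, so (C2) holds if $\ell/\log(qN)\to\infty$. One may also take all trees of a given depth that satisfy a leaf-size condition.

The cases are divided uniformly at random into equal folds $I_1,\dots,I_V$, independently of the errors. The $v$th learning set is the complement of $I_v$. On it we compute two rules:

- $d_0^v$ predicts by the leaf means of $\tau_0$;
- $d_1^v$ predicts by the leaf means of a tree $\tau_v\in\mathcal T$ with the smallest residual sum of squares.

Ties may be broken by any rule that uses only $I_v$, the regressors and the learning responses. A leaf with no learning case predicts zero. For $i\in I_v$ put

$$D_i=(Y_i-d_0^v(i))^2-(Y_i-d_1^v(i))^2 .$$

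Let $\bar D$ and $S^2$ be the sample mean and variance of $D_1,\dots,D_N$. The cross-validated form of Kim's ratio is

$$T=\sqrt N\,\bar D/S, \tag{2.1}$$

with $T=0$ if $S=0$. The larger tree is kept when $T>c$. The *worst-case size* of this rule is

$$\alpha_V(c)=\sup_{\text{designs}}\ \limsup_{N\to\infty}P(T>c). \tag{2.2}$$

A threshold $c$ is *safe at level* $\alpha$ if $\alpha_V(c)\le\alpha$. We write $\varphi$ for the standard normal density, $Q$ for its upper tail, and $z_\alpha=Q^{-1}(\alpha)$.

One family of designs is extremal. In the design $\mathcal D_p$, the errors are normal, $f=0$, and $\tau_0$ is the root. There is one regressor,

$$X_i=\#\{j\in\{1,\dots,p\}:\ i>N^{j/(p+1)}\},$$

and $\mathcal T$ consists of its $p$ possible splits. This is Kim's model $Y=\beta X+\epsilon$ with $\beta=0$ and a skewed discrete regressor.

## 3. MAIN RESULT AND DISCUSSION

**Theorem 3.1** For every $V\ge2$ there are constants $0<C_1\le C_2<\infty$, depending only on $V$, such that

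$$C_1\,c^{1-V}e^{-2c^2/V}\ \le\ \alpha_V(c)\ \le\ C_2\,c^{1-V}e^{-2c^2/V}\qquad(c\ge1). \tag{3.1}$$

The lower bound is attained by $\mathcal D_p$ for a suitable $p$ depending on $c$ and $V$. Consequently, as $c\to\infty$,

$$\frac{\alpha_V(c)}{Q(c)}\to\begin{cases}0,&V\le4,\\ \infty,&V\ge5.\end{cases} \tag{3.2}$$

**Proof.** Appendices 1 and 2 prove the two bounds in (3.1). Then (3.2) follows from $Q(c)\sim\varphi(c)/c$.

The next theorem gives thresholds with no unspecified constants.

**Theorem 3.2** For $V\ge2$ and $c>0$, we have $\alpha_V(c)\le VQ(2c/\sqrt V)$. For $0<\alpha\le1/2$, the threshold

$$c=\frac{\sqrt V}{2}\left(1+\frac{z_\alpha\varphi(z_\alpha)}{\alpha}\right)^{1/2} \tag{3.3}$$

is safe at level $\alpha$.

**Proof.** See Appendix 1.

The factor $\sqrt V$ cannot be removed, even at a fixed level.

**Theorem 3.3** Under $\mathcal D_p$, the statistic $T$ converges in law, as $N\to\infty$, to a variable $T_{V,p}$. Now let $p\to\infty$ and $V=V(p)\ge2$.

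(a) If $V/\log p\to\infty$, then $T_{V,p}/\sqrt{2\log p}\to1/2$ in probability.

(b) If $V/\log p\to0$, then $T_{V,p}\to-\infty$ in probability.

Moreover, $\alpha_V(c_V)\to1$ as $V\to\infty$ whenever $c_V=o(\sqrt V)$.

**Proof.** See Appendix 2.

The number four arises as follows. Take the error variance to be 1. Let $a_v$ be the size of the correction $d_1^v-d_0^v$, and let $x_v$ be the standardized score of fold $v$ in the direction of that correction. Each $x_v$ is asymptotically standard normal, and

$$T\approx\frac{\langle a,x\rangle}{\|a\|}-\frac{\|a\|}{2}. \tag{3.4}$$

The first term is the apparent gain, and the second is the cost of fitting. If the scores rise together, the first term can behave like $\sqrt V$ times a single score. However, each learning set could have used the tree chosen by any other, and did not prefer it. Adding these comparisons gives $\langle a,x\rangle\le\|a\|^2$ in the limit. The cost therefore removes at least half of the gain, which divides the variance factor by four. This step is related to the known fact that the leave-one-out error of a training-error minimizer is at least its training error (Kearns and Ron (1999)).

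The power $c^{1-V}$ needs more. Near-equality in these comparisons forces a chosen tree to score almost equally on all of its learning folds, and this is itself improbable.

Table 3.1 gives the smaller of the two safe thresholds from Theorem 3.2, rounded upward, at the three normal levels considered by Kim. With two folds, all three normal thresholds are safe and can be lowered.

**Table 3.1.** Safe thresholds for $T$

| Level | Normal | $V=2$ | $V=3$ | $V=4$ | $V=5$ | $V=10$ |
|---|---|---|---|---|---|---|
| 0.05 | 1.65 | 1.39 | 1.82 | 2.10 | 2.35 | 3.32 |
| 0.025 | 1.96 | 1.59 | 2.05 | 2.37 | 2.65 | 3.74 |
| 0.01 | 2.33 | 1.83 | 2.33 | 2.69 | 3.01 | 4.25 |

Theorem 3.3 shows that a wider search can help or harm. With few folds relative to $\log p$, the useless split is discarded with probability tending to one. Zou, Wang, and Li (2020) exploit a similar effect in change-point selection. With many folds, the same split is kept with probability tending to one at every fixed threshold. This agrees with the simulations of Breiman and Spector (1992), in which leave-one-out cross-validation selected submodels less well than cross-validation with fewer folds.

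The improvement from $V$ to $V/4$ depends on how the tree is chosen. Using leaf means for prediction is not enough.

**Example 3.1** Take $V=2$ and $\mathcal D_p$ with $p$ even, and arrange the splits in pairs. Let each learning set find its best split and then use the partner of that split, fitted by leaf means. For suitable $p$, the limiting probability of $T>c$ is at least $\exp\{-c^2/4-O(c)\}$, as verified in Appendix 2. For least-squares selection, the worst case has order $c^{-1}e^{-c^2}$.

## 4. CONCLUDING REMARKS

Under (C1) and (C2), Kim's ratio can be cross-validated without stability conditions and without estimating covariances between folds. For fixed $V$, the smallest safe threshold is asymptotic to $\sqrt V z_\alpha/2$ as $\alpha\to0$. At a fixed level, it has order $\sqrt V$ as $V\to\infty$.

The constants in (3.1) are far apart, so the boundary at four folds is a statement about small levels. We have not proved that 1.65 is safe at level 0.05 for three or four folds, nor that it is unsafe for five or ten. Table 3.1 is what we can guarantee at conventional levels. Greedy growth through several splits is also not covered, because it need not satisfy the comparisons behind $\langle a,x\rangle\le\|a\|^2$.

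## APPENDIX 1

We first prove an inequality for matrices and then reduce $T$ to it. Throughout, $n=V-1$, $s=2c/\sqrt V$, and $x_+$ is the coordinatewise positive part of $x$.

For a real $V\times V$ matrix $M$, define

$$x_v=M_{vv},\qquad a_v=\frac1n\sum_{w\ne v}M_{vw},\qquad r_v=\Big(\sum_{w\ne v}(M_{vw}-a_v)^2\Big)^{1/2}.$$

Let $t(M)$ be the right side of (3.4), with $t(M)=0$ if $a=0$. Call $M$ *admissible* if all $a_v\ge0$ and

$$\sum_{j\ne v}M_{wj}\le na_v\qquad\text{for all }v,w. \tag{A.1}$$

**Lemma A.1** Let $M$ be admissible.

(i) If $a=0$, then $x_+=0$.

(ii) If $t(M)\ge c>0$, then $\|x_+\|\ge2c$.

(iii) If $t(M)\ge c>0$ and $x_w=\max_vx_v$, then $x_w\ge s+r_w/(8V^2)$.

**Proof.** Let $\bar a$ be the mean of the $a_v$, and put $\delta_v=a_v-\bar a$. Let $R_w=x_w+na_w$ be the $w$th row sum. Condition (A.1) says that $M_{wv}\ge R_w-na_v$. Summing over $v$ gives $R_w\le V\bar a$, which proves (i).

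Put $h_w=V\bar a-R_w\ge0$. Then

$$x_v=\bar a-n\delta_v-h_v=a_v-V\delta_v-h_v. \tag{A.2}$$

Multiplying by $a_v$ and summing gives

$$\langle a,x\rangle=\|a\|^2-V\|\delta\|^2-\langle a,h\rangle=V\bar a^2-n\|\delta\|^2-\langle a,h\rangle. \tag{A.3}$$

In particular, $\langle a,x\rangle\le\|a\|^2$. Hence $t(M)\le\langle a,x\rangle/(2\|a\|)\le\|x_+\|/2$, which proves (ii).

For (iii), the numbers $M_{wv}-(\bar a-n\delta_v-h_w)$, $v=1,\dots,V$, are nonnegative and have sum $nh_w$. Comparing the off-diagonal entries of row $w$ with the constant $\bar a-h_w$, we obtain

$$r_w\le n\|\delta\|+nh_w. \tag{A.4}$$

The hypothesis $t(M)\ge c$ gives $2\langle a,x\rangle-\|a\|^2\ge s\sqrt V\|a\|\ge sV\bar a$. By (A.3),

$$\langle a,x\rangle\ge sV\bar a+V\|\delta\|^2+\langle a,h\rangle .$$

Here $\bar a>0$, and the left side is at most both $V\bar a^2$ and $V\bar ax_w$. With $y=x_w-s$, it follows that

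$$\bar a\ge s,\qquad y\ge0,\qquad V\|\delta\|^2+\langle a,h\rangle\le V\bar ay. \tag{A.5}$$

Suppose first that all $a_v\ge\bar a/2$. Then (A.5) gives $h_v\le2Vy$, and (A.2) gives

$$-n\delta_v=x_v+h_v-\bar a\le(2V+1)y.$$

The $\delta_v$ sum to zero, so $n\|\delta\|\le n\sum_v|\delta_v|\le2V(2V+1)y$. By (A.4), $r_w\le6V^2y$.

Otherwise $\|\delta\|^2>\bar a^2/4$, and (A.5) gives $\bar a<4y$. We have $\|\delta\|\le\|a\|\le V\bar a$. Also $h_w\le V\bar a$, because $R_w=x_w+na_w>0$. By (A.4), $r_w\le2nV\bar a\le8V^2y$. ∎

Let $\xi$ be standard normal, and let $\chi$ be an independent chi variable with $V-2$ degrees of freedom. For $V=2$, take $\chi=0$.

**Lemma A.2** For every design there are random matrices $M$, with all $a_v\ge0$, such that as $N\to\infty$:

(a) $\sum_{j\ne v}M_{wj}\le na_v+o_p(1)(1+\|a\|)$ for all $v,w$;

(b) $(x_v,r_v)$ converges in law to $(\xi,\chi)$ for each $v$;

(c) $T=t(M)+o_p(1)(1+\|a\|)$.

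**Proof.** Scale the errors to have variance 1. Apply Hoeffding's (1963) inequality for sampling without replacement to the folds. Given the folds, apply the sub-Gaussian tail bound to sums of $\epsilon_i$ and Bernstein's inequality to sums of $\epsilon_i^2$. By (C2) and a union bound, there is a sequence $\eta\to0$ such that, with probability tending to one, every candidate leaf $A$ and every fold $w$ satisfy

$$\Big|\frac{V|A\cap I_w|}{|A|}-1\Big|\le\eta,\qquad \Big|\frac V{|A|}\sum_{A\cap I_w}\epsilon_i^2-1\Big|\le\eta,\qquad\Big|\sum_{A\cap I_w}\epsilon_i\Big|\le\eta|A|. \tag{A.6}$$

The $O(\cdot)$ bounds below hold on this event. On it, every leaf contains learning cases. Subtracting $f$ then changes neither the residual sums of squares nor the $D_i$, so we take $f=0$.

Write $\langle\cdot,\cdot\rangle_v$ for the inner product over the $v$th learning set. Consider the functions that are constant on the leaves of $\tau_v$ and sum to zero over $B\setminus I_v$ for each leaf $B$ of $\tau_0$. The correction $g_v=d_1^v-d_0^v$ is the projection of $\epsilon$ on this nonzero space. Write $g_v=a_vu_v$, where $a_v\ge0$, $u_v$ belongs to the space, and $\langle u_v,u_v\rangle_v=n$. If $g_v=0$, choose such a $u_v$ using only $I_v$ and $\tau_v$. Define

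$$M_{vw}=\sum_{i\in I_w}u_v(i)\epsilon_i .$$

Since $\langle\epsilon,u_v\rangle_v=\langle g_v,u_v\rangle_v=na_v$, the two meanings of $a_v$ agree.

The function $u_v$ is constant on candidate leaves. So (A.6) gives, for every $w$,

$$\sum_{I_w}u_v^2=1+O(\eta),\qquad\sum_{I_w}u_v^2\epsilon^2=1+O(\eta),\qquad\max|u_v|=O(\ell^{-1/2}). \tag{A.7}$$

It also shows that $d_0^v$ and $g_v$ are uniformly $O(\eta)$. Hence $a_v^2=O(\eta^2N)$.

For a leaf $B$ of $\tau_0$, each fold sum $\sum_{B\cap I_j}u_w$ differs from $V^{-1}\sum_Bu_w$ by $O(\eta\sum_B|u_w|)=O(\eta|B|^{1/2})$. The fold sums with $j\ne w$ add to zero, so all of them are $O(\eta|B|^{1/2})$. The value of $d_0^v$ on $B$ is $O_p(|B|^{-1/2})$, and there are boundedly many $B$. Therefore

$$\sum_{I_j}u_wd_0^v=o_p(1)\qquad\text{for all }j,v,w. \tag{A.8}$$

*Part (a).* On learning set $v$, the largest reduction in the residual sum of squares is $na_v^2$. The candidate $\tau_w$ achieves a reduction of at least

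$$\langle\epsilon-d_0^v,u_w\rangle_v^2\big/\langle u_w,u_w\rangle_v.$$

By (A.7), this gives $\langle\epsilon-d_0^v,u_w\rangle_v\le(1+O(\eta))na_v$. Now use (A.8).

*Part (b).* Condition on the folds and the errors outside $I_v$. Then $x_v$ is a weighted sum of i.i.d. errors. By (A.7) and Lindeberg's theorem, it converges in law to $\xi$.

Next, condition on $I_v$ and all the errors. This fixes $u_v$ and $x_v$, while the other folds form a uniformly random partition of the learning set. We use the following case of the permutation central limit theorem (Hájek (1961)). Suppose that numbers $y_i$ satisfy $\sum y_i=0$, $\sum y_i^2\to n$ and $\max|y_i|\to0$, and are divided at random into $n$ equal groups. Then the vector of group sums converges in law to $N(0,\mathbf I-\mathbf 1\mathbf 1'/n)$.

Take the $y_i$ to be the values $u_v(i)\epsilon_i$, $i\notin I_v$, centered by their mean. The conditions hold in probability by (A.7), (C2), $a_v^2=o_p(N)$ and $\max|\epsilon_i|=O_p(\sqrt{\log N})$. The group sums are $M_{vw}-a_v$. Thus the conditional law of $r_v$ converges in probability to that of $\chi$, which proves (b).

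*Part (c).* For $i\in I_v$,

$$D_i=a_v\{2u_v(i)\epsilon_i-2u_v(i)d_0^v(i)-u_v(i)g_v(i)\}.$$

By (A.7) and (A.8),

$$\sum_iD_i=2\langle a,x\rangle-(1+O(\eta))\|a\|^2+o_p(1)\|a\|.$$

The last two terms in the braces have Euclidean norm $O(\eta)$ over $I_v$. Hence $\sum_iD_i^2=4\|a\|^2(1+O(\eta))$. Since $x=O_p(1)$ and $\|a\|^2=o_p(N)$, we also have $(\sum_iD_i)^2/N=o_p(1)\|a\|^2$. Thus $NS^2=4\|a\|^2(1+o_p(1))$, and division gives (c). If $a=0$, both $T$ and $t(M)$ vanish. ∎

**Proof of Theorem 3.2 and the upper bound in Theorem 3.1.** Fix a design and $c>0$. Pass to a subsequence along which $P(T>c)$ tends to its upper limit $\pi$. Let $J$ be the indicator of $\{T>c\}$.

Since $t(M)\le\|x_+\|-\|a\|/2$, parts (b) and (c) of Lemma A.2 show that $Ja$ is bounded in probability. So is $JM$, because $x$ and $r$ are. Along a further subsequence, $(J,JM,x,r)$ converges in law to some $(J^*,M^*,x^*,r^*)$. Here $P(J^*=1)=\pi$, and each $(x_v^*,r_v^*)$ is distributed as $(\xi,\chi)$.

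On $\{J^*=1\}$, the matrix $M^*$ has diagonal $x^*$ and residual norms $r^*$. It is admissible by Lemma A.2(a), and $\|x_+^*\|\ge c$ by Lemma A.2(c). Lemma A.1(i) therefore excludes $a^*=0$. Since $t$ is continuous where $a\ne0$, we have $t(M^*)\ge c$ on this event.

Lemma A.1(iii) and the inequality $Q(s+y)\le Q(s)e^{-sy}$, $y\ge0$, now give

$$\pi\le V\,P\Big(\xi\ge s+\frac{\chi}{8V^2}\Big)\le VQ(s)\,Ee^{-s\chi/(8V^2)}. \tag{A.9}$$

Bounding the expectation by 1 proves the first assertion of Theorem 3.2.

For $V\ge3$, the density of $\chi$ at $y$ is at most a constant times $y^{V-3}$. So the expectation is at most a constant times $s^{2-V}$, and this is also true for $V=2$. Since $Q(s)\le\varphi(s)/s$ and $s^2/2=2c^2/V$, the upper bound in (3.1) follows.

Finally, let $W=\|x_+^*\|^2/V$. Lemma A.1(ii) gives $W\ge s^2$ on $\{J^*=1\}$. For $0\le z<s$, convexity yields

$$(s^2-z^2)\pi\le E(W-z^2)_+\le E(\xi_+^2-z^2)_+=z\varphi(z)+(1-z^2)Q(z).$$

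Take $z=z_\alpha$ and $c$ as in (3.3). The right side is positive and equals $\alpha(s^2-z^2)$. Thus $z<s$ and $\pi\le\alpha$. ∎

## APPENDIX 2

Let $(\xi_{wj})$ be a $V\times p$ array of independent standard normal variables. Adjoin the negative of each column, and let $k$ index the resulting $2p$ signed columns. Let $k_v$ maximize $\sum_{w\ne v}\xi_{wk}$, and define $M^{V,p}_{vw}=\xi_{wk_v}$.

**Lemma A.3** Under $\mathcal D_p$, the statistic $T$ converges in law to $T_{V,p}=t(M^{V,p})$.

**Proof.** The left leaf of split $j$ is $A_j=\{i\le N^{j/(p+1)}\}$, so (C1) and (C2) hold. Let $e_j$ be the indicator of $A_j$, centered and scaled so that $\sum_ie_j(i)^2=V$. For $j<m$, the correlation of $e_j$ and $e_m$ is asymptotic to $(|A_j|/|A_m|)^{1/2}$, which tends to zero.

Over the random folds, $\sum_{I_w}e_je_m$ has mean $V^{-1}\sum_ie_j(i)e_m(i)$ and variance $O(\max e_j^2)=o(1)$. It therefore tends in probability to 1 if $j=m$, and to 0 otherwise. Given the folds, the sums $\sum_{I_w}e_j\epsilon$ are jointly normal. Hence they converge in law to $(\xi_{wj})$.

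By (A.6), recentering $e_j$ on a learning set shifts it by $O(\eta N^{-1/2})$, and rescaling it to squared norm $n$ multiplies it by $1+O(\eta)$. These operations change the fold sums by $o_p(1)$. The reductions in the residual sum of squares thus converge jointly to $(\sum_{w\ne v}\xi_{wj})^2/n$. The limit has no ties and has $a\ne0$, almost surely. So $M$ converges in law to $M^{V,p}$, and Lemma A.2(c) completes the proof. ∎

**Proof of the lower bound in Theorem 3.1.** Since $c\ge1$, we have $s\ge2/\sqrt V$. Choose

$$p=\big\lceil\{4VQ(\sqrt n\,s)\}^{-1}\big\rceil .$$

For $j\le p$, let $G_j$ be the event on which:

- every entry of column $j$ lies in $(s+2/s,\ s+3/s)$;
- in each of the other $p-1$ columns, all $V$ means obtained by omitting one entry have absolute value at most $s$.

The two requirements are independent. The second fails with probability at most $2(p-1)VQ(\sqrt n\,s)\le1/2$.

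On $G_j$, every learning set selects column $j$ with positive sign, so the events $G_j$ are disjoint. All $a_v$ and $x_v$ lie in the stated interval, and therefore $2x_v-a_v>s+1/s$. It follows that

$$T_{V,p}=\frac{\sum_va_v(2x_v-a_v)}{2\|a\|}>\frac{\sqrt V}{2}\,\frac{(s+1/s)(s+2/s)}{s+3/s}>\frac{\sqrt V}2s=c.$$

By Lemma A.3,

$$\liminf_{N\to\infty}P(T>c)\ge\frac p2\left(\frac{\varphi(s+3/s)}{s}\right)^V.$$

Now $\varphi(s+3/s)\ge e^{-3-9V/8}\varphi(s)$, and $p\ge\sqrt n\,s/\{4V\varphi(\sqrt n\,s)\}$. The right side is therefore at least a positive constant, depending only on $V$, times

$$se^{ns^2/2}\cdot s^{-V}e^{-Vs^2/2}=s^{1-V}e^{-s^2/2}.\qquad∎$$

**Proof of Theorem 3.3.** Convergence in law is Lemma A.3. Define $b$ by $2pQ(b)=1$, so that $b\sim\sqrt{2\log p}$.

We use standard facts about the largest of $p$ independent absolute normal variables (see Leadbetter, Lindgren, and Rootzén (1983)). Its ratio to $b$ tends to 1 in $L^2$. Its difference from $b$ is $O_p(1/b)$. Its distance from the second largest, multiplied by $b$, has an exponential limit law.

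Each $\sqrt n\,a_v$ is such a maximum. Averaging over $v$ gives, for any sequence $V(p)$,

$$\|a\|=b\sqrt{V/n}\,(1+o_p(1)). \tag{A.10}$$

Each $x_v$ is standard normal, so $\|x\|=O_p(\sqrt V)$. Part (b) follows from $T_{V,p}\le\|x\|-\|a\|/2$.

For part (a), put

$$Z_k=\frac1{\sqrt V}\sum_v\xi_{vk},\qquad\zeta_{vk}=\frac{Z_k-\sqrt V\xi_{vk}}{\sqrt n}.$$

The $\zeta_{vk}$ are standard normal, are jointly independent of $Z=(Z_k)$, and satisfy $\sum_v\zeta_{vk}=0$. Direct substitution gives

$$\sqrt Va_v=\max_k(Z_k+\zeta_{vk}/\sqrt n),\qquad a_v-x_v=\sqrt{V/n}\,\zeta_{vk_v}.$$

Thus

$$T_{V,p}=\frac{\|a\|}2-\frac{1}{\sqrt n\,\|a\|}\sum_v\sqrt Va_v\zeta_{vk_v}. \tag{A.11}$$

By (A.10), it suffices to show that the sum in (A.11) is $o_p(b^2\sqrt V)$.

Let $k^*$ maximize $Z_k$. Put $\gamma_k=Z_{k^*}-Z_k$ and $W_v=\zeta_{vk_v}-\zeta_{vk^*}$. Optimality of $k_v$ gives $W_v\ge\sqrt n\,\gamma_{k_v}\ge0$ and

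$$\zeta_{vk^*}/\sqrt n\le\sqrt Va_v-Z_{k^*}\le\zeta_{vk_v}/\sqrt n .$$

Since $\sum_v\zeta_{vk^*}=0$, the absolute value of the sum in (A.11) is at most

$$Z_{k^*}\sum_vW_v+n^{-1/2}\sum_v(|\zeta_{vk^*}|+W_v)^2. \tag{A.12}$$

If $U$ is centered normal with variance at most 4, then $E[(U+U^2)1\{U\ge y\}]\le Ce^{-y^2/16}$ for all $y\ge0$, with an absolute constant $C$. Applying this to $\zeta_{vk}-\zeta_{vk^*}$ and summing over $k\ne k^*$ gives

$$E(W_v+W_v^2\mid Z)\le C\Lambda,\qquad\Lambda=\sum_{k\ne k^*}e^{-n\gamma_k^2/16}.$$

We claim that $\Lambda=o_p(b/\sqrt V)$. Put $\theta=n/b^2$, which tends to infinity. Choose $\kappa>0$ small and $H$ large. With limiting probability as close to one as desired, $b\gamma_k\ge\kappa$ for all $k\ne k^*$, and $|Z_{k^*}-b|\le H/b$. On this event, once $\theta\ge64/\kappa$,

$$\Lambda\le e^{-\theta\kappa^2/32}\sum_ke^{-2b\gamma_k}\le e^{-\theta\kappa^2/32+2H}\sum_ke^{2b(Z_k-b)}1\{Z_k\le b+H/b\}.$$

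Since $\varphi(b+y)\le\varphi(b)e^{-by}$, the last sum has expectation at most $2p\varphi(b)e^H/b=O(1)$. Hence $\Lambda=o_p(\theta^{-1/2})$, which is the claim.

By the conditional Markov inequality, the first term of (A.12) is $o_p(b^2\sqrt V)$ and the second is $O_p(\sqrt V)$. This proves (a).

Finally, suppose that $c_V=o(\sqrt V)$. Choose $p$ with $\log p\sim\sqrt V\max(c_V,1)$. Then $V/\log p\to\infty$ and $c_V=o(\sqrt{\log p})$. By (a), $\alpha_V(c_V)\ge P(T_{V,p}>c_V)\to1$. ∎

**Verification of Example 3.1.** Optimality of $\tau_v$ was used only for part (a) of Lemma A.2. So the proof of Lemma A.3 also applies to the partner rule, with each selected column replaced by its partner and given the sign of its own learning score.

Write $j'$ for the partner of $j$. For large $y$, take $p=2\lceil1/(16Q(y))\rceil$. Consider the event on which

$$\xi_{1j}>y,\qquad\xi_{2j'}>y,\qquad\xi_{2j},\,\xi_{1j'}\in(1,1+1/y),$$

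and all other entries of the $2\times p$ array have absolute value at most $y$. The last requirement has probability at least $1/2$. These events are disjoint for $j=1,\dots,p$, so their union has probability at least a constant times $Q(y)/y^2$.

On the union, $x_1,x_2>y$ and $a_1,a_2\in(1,1+1/y)$. Therefore $t(M)\ge\sqrt2\,y-O(1)$. Taking $y=c/\sqrt2+O(1)$ gives the stated bound. ∎
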